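# Global Expressivity and Trainability of Fourier Neural Operators: Order, Chaos and Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-depth behavior of random Fourier neural operators (FNOs) without linearization. The mean-field theory of Koshizuka, Fujisawa, Tanaka and Sato describes infinitesimal deviations from a spatially constant fixed point of a simplified one-dimensional FNO. We prove a global phase transition for the nonlinear dynamics, in any dimension, with or without the pointwise dense module. Spatial variation decays exponentially in the ordered phase and by a sharp power law at the edge of chaos. In the chaotic phase it stays bounded away from zero. Along these trajectories, gradients vanish exponentially in the ordered phase and explode exponentially in the chaotic phase. At the edge, mode truncation makes them decay by a power law, which the linearized theory misses. For the simplified FNO we also remove the infinite-width approximation. With Tanh, an explicit Lyapunov exponent gives the threshold at every width. With bias-free leaky ReLU, the collapse predicted by mean-field theory occurs at no finite width.

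## 1 Introduction

The Fourier neural operator [2] is a standard surrogate model for partial differential equations, but deep FNOs are hard to train [3]. Koshizuka et al. [1] related this difficulty to an order–chaos transition at initialization. Their main theorem diagonalizes the Jacobian of the infinite-width covariance map at a spatially constant fixed point $\Sigma^*$. To first order, each retained nonzero frequency is multiplied in every layer by the susceptibility $\chi_c$ of a densely connected network (DCN).

This leaves the behavior of actual inputs open. An input need not be close to $\Sigma^*$. Linearization decides nothing at $\chi_c=1$, which is the recommended initialization. For $\chi_c>1$ the fixed point is unstable, so gradients computed there need not describe the network. Moreover, widths are often comparable to depths.

We study the nonlinear dynamics directly. The main obstacle is that truncation removes variance, which can move the network to a region where the susceptibility exceeds one. We show that the *fraction* of variance in nonzero frequencies is nevertheless a Lyapunov function when $\chi_c\le1$, up to exponentially small errors. For $\chi_c>1$ we use comparison arguments in the positive semidefinite order. This gives global theorems on expressivity (Theorem 3.2) and trainability (Theorem 3.3). A separate probabilistic argument treats every finite width (Theorem 3.4).

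## 2 Background

### 2.1 Fourier neural operators

Let $\mathbb G=\mathbb Z_N^M$, and let $\langle\cdot\rangle$ denote the average over all spatial variables. Put $e_k(x)=e^{2\pi i k\cdot x/N}$ and $\hat f(k)=\langle f\bar e_k\rangle$. Fix a set of retained modes $S=-S\ni0$ with $S_*=S\setminus\{0\}\ne\emptyset$. A layer of width $D$ acts on $H_\ell:\mathbb G\to\mathbb R^D$ by

$$H_{\ell+1}(x)=W\phi(H_\ell(x))+\sum_{k\in S}e_k(x)R_k\widehat{\phi(H_\ell)}(k)+b,\qquad R_{-k}=\overline{R_k}.$$

The parameters are centered Gaussians, independent apart from this symmetry and resampled in each layer. The entries of $W$, $R_k$ and $b$ have variances $\rho\sigma^2/D$, $(1-\rho)\sigma^2/D$ and $\sigma_b^2$, where $\sigma>0$ and $0\le\rho<1$. The entries of $R_k$ are circular complex unless $2k=0$.

The simplified FNO of [1] has $\rho=0$, $M=1$ and $S=\{|k|<K\}$. Their initialization of the original FNO has $\rho=1/2$.

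### 2.2 Mean-field theory for neural networks

The order–chaos picture was developed for DCNs in [4, 5], for convolutional networks in [6], and for graph networks in [7]. Hayou, Doucet and Rousseau [8] obtained large-depth rates for dense and convolutional networks, including the critical exponents that reappear below. Joudaki and Hofmann [9] proved global attraction for dense kernel maps. Those arguments rest on a scalar correlation map. Fourier truncation mixes variances and covariances with signed weights, so that reduction is unavailable here.

For FNOs, Kim [10] derived layerwise kernel and four-point recursions and criticality conditions. We know of no earlier global large-depth theorem for FNOs.

At finite width, Kogler, Schwarz and Kittle [11] proved limit theorems for activation norms in dense leaky ReLU networks. Caesar [12] computed the $1/D$ shift of the dense edge of chaos by treating the logarithm of a small distance as a random walk. Theorem 3.4 takes the same viewpoint, and its proof uses the drift method of stochastic persistence theory [13]. We also use Hermite expansions as in [14], and a compactness argument familiar from average Lyapunov functions [15].

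## 3 A global theory for FNO

### 3.1 Problem setting

A *kernel* is a real symmetric matrix indexed by $\mathbb G$. **Products and powers of kernels are entrywise.** We write $\mathbf 1$ for the all-ones kernel, $\succeq$ for the positive semidefinite order, and $\|U\|^2=\langle U^2\rangle$. Define

$$P_k(x,y)=\operatorname{Re}e_k(x-y),\quad U[k]=\langle UP_k\rangle,\quad \Pi U=\sum_{k\in S}U[k]P_k,\quad \mathcal A=\rho\,\mathrm{Id}+(1-\rho)\Pi .$$

The map $\Pi$ is an orthogonal projection. For $H\sim\mathcal N(0,\Sigma_\ell)$ put

$$V_\ell(x,y)=\sigma^2\mathbb E\,\phi(H_x)\phi(H_y),\qquad \dot V_\ell(x,y)=\sigma^2\mathbb E\,\phi'(H_x)\phi'(H_y).$$

The mean-field covariances of the pre-activations and of the gradients are defined by

$$\Sigma_{\ell+1}=\mathcal C(\Sigma_\ell):=\sigma_b^2\mathbf 1+\mathcal AV_\ell,\qquad G_\ell=\dot V_\ell\cdot\mathcal AG_{\ell+1}.\tag{1}$$

For $\rho=0$ these are the recursions of [1], before linearization and before $\Sigma_\ell$ is replaced by $\Sigma^*$. The independent dense module contributes the term $\rho\,\mathrm{Id}$.

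We track

$$s_\ell(k)=\Sigma_\ell[k],\qquad q_\ell=\sum_{k\in\mathbb G}s_\ell(k),\qquad t_\ell=\sum_{k\ne0}s_\ell(k),\qquad T_\ell=\sum_{k\in S_*}s_\ell(k).$$

Thus $q_\ell$ is the mean variance, and $t_\ell=\frac12\langle\mathbb E(H_x-H_y)^2\rangle$ measures spatial variation. With $z\sim\mathcal N(0,1)$, let

$$g(q)=\sigma_b^2+\sigma^2\mathbb E\phi(\sqrt qz)^2,\qquad \chi(q)=\sigma^2\mathbb E\phi'(\sqrt qz)^2 .$$

**Assumption 3.1.**

- **(A1)** The activation $\phi$ is Lipschitz and not linear, $\phi(0)=0$, and $\phi'$ is Lipschitz apart from finitely many jumps. For all $q>0$, $g'(q)\ge0$ and $\mathbb E\phi'(\sqrt qz)>0$.
- **(A2)** We have $\sigma_b>0$, the map $g$ has exactly one fixed point $q^*$, and $\chi_q:=g'(q^*)<1$.
- **(A3)** On $[\sigma_b^2,q^*]$, either $\rho g'(q)<1$ throughout or $qg'(q)<g(q)$ throughout.

Set $\chi_c=\chi(q^*)$ and $\Sigma^*=q^*\mathbf 1$. Let $\alpha=1$ if $\phi'$ has no jump, and $\alpha=1/2$ otherwise.

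The last sentence of (A1) is automatic for non-decreasing $\phi$, and (A3) is vacuous for $\rho=0$. Tanh, erf, ELU, ReLU and leaky ReLU satisfy $0\le h\phi(h)\phi'(h)\le\phi(h)^2$, which gives $qg'\le g-\sigma_b^2$. For these activations the whole assumption holds whenever $\sigma_b>0$ and $g$ has a fixed point.

We also treat the **He case**: $\phi(h)=\max(h,ah)$ with $0\le a<1$, $\sigma_b=0$ and $\sigma^2=2/(1+a^2)$. There $g(q)=q$ and $\chi\equiv1$, and we set $\chi_c=\chi_q=1$.

### 3.2 Expressivity and trainability of FNO

The only condition on the input is $T_1>0$, meaning that the first layer sees a retained nonzero frequency.

**Theorem 3.2 (Global expressivity).** *Suppose that Assumption 3.1 or the He case holds. Let $\Sigma_0\succeq0$ satisfy $T_1>0$.*

*(i) **Order.** If $\chi_c<1$, there are $r<1$ and numbers $A_k$ such that, with $\Lambda=\max(\chi_c,\chi_q)$,*

$$\Sigma_\ell=\Sigma^*+A_0\chi_q^\ell\mathbf 1+\chi_c^\ell\sum_{k\in S_*}A_k(P_k-\mathbf 1)+O((r\Lambda)^\ell).\tag{2}$$

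*Suppose also that $\rho\chi_q<\sqrt{\chi_c}$, which always holds for $\rho\le1/2$. Then for $k\in S_*$ we have $s_\ell(k)=\chi_c^\ell(A_k+O(r^\ell))$, and $A_k>0$ whenever $s_1(k)>0$.*

*(ii) **Edge of chaos.** If $\chi_c=1$, then $t_\ell\asymp T_\ell\asymp\ell^{-1/\alpha}$ and*

$$\Sigma_\ell=q_\ell\mathbf 1+\sum_{k\in S_*}s_\ell(k)(P_k-\mathbf 1)+O(\ell^{-1-1/\alpha}).\tag{3}$$

*Under Assumption 3.1, $q_\ell=q^*+O(\ell^{-1-1/\alpha})$. In the He case, $q_\ell$ is non-increasing with a positive limit.*

*(iii) **Chaos.** If $\chi_c>1$, then $\liminf T_\ell\ge\delta$ for some $\delta>0$ independent of $\Sigma_0$. Near any pair $(\sigma,\sigma_b)$ that satisfies Assumption 3.1 with $\chi_c=1$, there are uniform $c,C>0$ such that, on the chaotic side,*

$$c(\chi_c-1)^{1/\alpha}\le\liminf T_\ell\le\limsup t_\ell\le C(\chi_c-1)^{1/\alpha}.\tag{4}$$

Part (i) turns the first-order expansion of [1, Theorem 3.4] into an asymptotic formula for inputs of any size. It also corrects one eigenvalue. At $\Sigma^*$, the zero-frequency rate stated in [1] equals $\chi_q+(1-|S|/N)\chi_c$. The correct rate is $\chi_q$ for every cutoff, because $\mathcal C(q\mathbf 1)=g(q)\mathbf 1$; see Lemma A.2.

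We next follow gradients along the true forward trajectory.

**Theorem 3.3 (Global trainability).** *In the setting of Theorem 3.2, fix $G\succeq0$ with $G[0]>0$. Solve (1) with $G_L=G$, and let $\gamma_{\ell,L}=\langle G_\ell(x,x)\rangle$. The following bounds hold for $1\le\ell\le L$, with positive constants independent of $\ell$ and $L$.*

*(i) If $\chi_c<1$, then $\gamma_{\ell,L}\asymp\chi_c^{L-\ell}$.*

*(ii) If $\chi_c=1$, then $c(\ell/L)^{\nu_1}\le\gamma_{\ell,L}\le C$. If in addition $S$ contains no coset $j+\mathbb Zk$ with $k\in S_*$, then $\gamma_{\ell,L}\le C(\ell/L)^{\nu_2}$.*

*(iii) If $\chi_c>1$, then $\gamma_{\ell,L}\ge ce^{c(L-\ell)}$.*

The coset condition holds for the box $S=\{|k|_\infty<K\}$ when $N\ge3K-2$, since a step of size at most $K-1$ cannot cross the gap of discarded modes. This covers the values $N=64$, $K=12$ used in [1].

In that setting, freezing $\Sigma_\ell=\Sigma^*$ as in [1, Theorem 3.5] predicts a constant gradient at the edge, whereas the solution of (1) decays by a power law. Algebraic gradient decay is known for DCNs at the zero-bias critical point, where the variance tends to zero [16]. Here the variance stays positive and truncation causes the decay.

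### 3.3 Initialization at finite width

Now take $\rho=0$, any $D\ge1$, and a deterministic input $H_0$. Given $H_\ell$, the channels of $H_{\ell+1}$ are independent stationary Gaussian fields with the random spectrum

$$s_{\ell+1}(k)=\frac{\sigma^2}{D}\big|\widehat{\phi(H_\ell)}(k)\big|^2+\sigma_b^2\,1_{k=0},\qquad k\in S .$$

Define $q_\ell$ and $t_\ell$ from this spectrum as before.

**Theorem 3.4 (Exact threshold at finite width).** *Assume $\rho=0$, $t_1>0$, and $2k\neq0$ for all $k\in S_*$.*

*(a) Let $\phi=\tanh$ and $\sigma_b>0$. The chain $q\mapsto\sigma_b^2+\frac{\sigma^2}D\sum_{i=1}^D\phi(\sqrt qz_i)^2$ has a unique stationary law $\pi_D$. Put*

$$\lambda_D=\mathbb E\log\Big(\frac{\sigma^2}{D}\sum_{i=1}^D\phi'(\sqrt q\,z_i)^2\eta_i\Big),$$

*where $q\sim\pi_D$, $z_i\sim\mathcal N(0,1)$ and $\eta_i\sim\mathrm{Exp}(1)$ are independent.*

- *If $\lambda_D<0$, then $\ell^{-1}\log t_\ell\to\lambda_D$ almost surely.*
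- *If $\lambda_D>0$, then $\limsup\mathbb E\,t_\ell^{-\theta}\le C$ for some $\theta,C>0$ independent of the input.*
- *As $D\to\infty$, $\lambda_D=\log\chi_c+O(1/D)$.*

*(b) Let $\phi(h)=\max(h,ah)$ with $0<a<1$, and let $\sigma_b=0$. For every $\sigma$ and $D$, there are $\theta,C>0$ independent of the input such that $\limsup\mathbb E\,(t_\ell/q_\ell)^{-\theta}\le C$.*

**Tanh.** The condition $\lambda_D=0$ replaces $\chi_c=1$ as the boundary of spatial collapse. It does not depend on the grid or on the retained modes.

**Leaky ReLU.** At infinite width, Theorem 3.2(ii) and homogeneity give $t_\ell/q_\ell\asymp\ell^{-2}$ for every $\sigma$. By (b), the limits of infinite width and infinite depth do not commute. Nonzero modes are multiplied by complex Gaussian matrices, whose typical gain exceeds that of the real matrices acting on the zero mode.

## 4 Conclusion

The threshold $\chi_c=1$ separates global spatial collapse from persistent spatial variation, and exponentially vanishing gradients from exploding ones. Truncation and finite width both change the critical behavior in ways that the linearized mean-field theory cannot detect.

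Several questions remain. In the chaotic phase we prove persistence, but not convergence to a unique limit. Theorem 3.4 concerns forward propagation with $\rho=0$ and leaves $\lambda_D=0$ open. Our constants may depend on the grid. All results concern initialization, and we report no training experiments.

## A Proof of Theorem 3.2

The constants $c,C>0$ and $r\in(0,1)$ may change between lines. We use the Schur product theorem throughout. Let $\mathcal A_0U=\rho U+(1-\rho)U[0]\mathbf 1$, which is $\mathcal A$ for $S=\{0\}$. For $U\succeq0$,

$$U[k]\ge0,\qquad\sum_{k\in\mathbb G}U[k]=\langle U(x,x)\rangle,\qquad \mathcal AU\succeq\mathcal A_0U\succeq(1-\rho)U[0]\mathbf 1.\tag{5}$$

### A.1 Gaussian estimates

Let $X,Y$ be centered jointly Gaussian variables with variances $p,q$ and covariance $v$. Hermite expansion gives

$$F_{p,q}(v):=\sigma^2\mathbb E\phi(X)\phi(Y)=\sum_{n\ge0}f_n(p)f_n(q)v^n,\qquad F'_{p,q}(v)=\sigma^2\mathbb E\phi'(X)\phi'(Y).$$

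Both series converge absolutely for $|v|\le\sqrt{pq}$, and both functions are jointly continuous in $(p,q,v)$. The $f_n$ are continuous, and $f_1(q)=\sigma\mathbb E\phi'(\sqrt qz)>0$. Infinitely many $f_n(q)$ are nonzero, since $\phi$ is not a polynomial. Write $F_q=F_{q,q}$. The functions $g$ and $\chi$ are smooth on $(0,\infty)$, and

$$F'_{p,q}(v)=\tfrac12(\chi(p)+\chi(q))-\tfrac{\sigma^2}2\,\mathbb E(\phi'(X)-\phi'(Y))^2.\tag{6}$$

**Lemma A.1.** *Uniformly for variances in a compact subset of $(0,\infty)$,*

$$\mathbb E(\phi'(X)-\phi'(Y))^2\le C\big(\mathbb E(X-Y)^2\big)^\alpha,\tag{7}$$

$$F_q'(q-u)\le\chi(q)-cu^\alpha\qquad(0\le u\le q),\tag{8}$$

$$F_q(q-u)\ge F_q(q)-\chi(q)u+cu^{1+\alpha}\qquad(0\le u\le2q).\tag{9}$$

*Proof.* For (7), we may assume that $\delta^2=\mathbb E(X-Y)^2$ is small. Unless a jump point $h_0$ lies between $X$ and $Y$, we have $|\phi'(X)-\phi'(Y)|\le C|X-Y|$. Write $Y-X=\beta X+\beta'z$ with $z$ independent of $X$ and $|\beta|,|\beta'|\le C\delta$. If $h_0$ lies between $X$ and $Y$, then $|X-h_0|\le2(|\beta h_0|+|\beta'z|)$. This event has probability $O(\delta)$, which proves (7).

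For (8) with $\alpha=1$, use the convexity of $F_q'$ on $[0,q]$ and
$$F_q'(q)-F_q'(0)=\sigma^2\operatorname{Var}\phi'(\sqrt qz)>0.$$
For $\alpha=1/2$, note that $X+Y$ and $X-Y\sim\mathcal N(0,2u)$ are independent. For small $u$, the event
$$\{\sqrt u<X-Y<2\sqrt u,\ |X+Y-2h_0|<\sqrt u\}$$
has probability at least $c\sqrt u$. On it, $|\phi'(X)-\phi'(Y)|$ is at least half the jump at $h_0$. Now use (6). Monotonicity of $F_q'$ on $[0,q]$ covers the remaining $u$.

Finally, (9) follows by integrating (8) and using $F_q'\le\chi(q)$ on $[-q,0]$. ∎

Let $\mathcal DU(x,y)=\frac12(U(x,x)+U(y,y))$. For a covariance $\Sigma$, let $\epsilon$ be the difference between its largest and smallest diagonal entries.

**Lemma A.2.** *Let $\Sigma=\Sigma^*+E\succeq0$ with $E$ small. Entrywise,*

$$\dot V=\chi_c+O(\|E\|^\alpha),\qquad \mathcal DV-V=\big(\chi_c+O(\|E\|^\alpha)\big)(\mathcal D\Sigma-\Sigma)+O(\epsilon^2).\tag{10}$$

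*Moreover $\mathcal C(\Sigma)=\Sigma^*+JE+O(\|E\|^{1+\alpha})$, where $J=\mathcal A\circ(\chi_c(\mathrm{Id}-\mathcal D)+\chi_q\mathcal D)$. We have $J\mathbf 1=\chi_q\mathbf 1$, and $J=\chi_c$ on $\mathcal E=\operatorname{span}\{P_k-\mathbf 1:k\in S_*\}$. The eigenvalues of $J$ on the quotient by $\operatorname{ran}\Pi=\mathcal E\oplus\mathbb R\mathbf 1$ lie in $\{\rho\chi_c,\rho\chi_q\}$.*

*Proof.* By (6) and (7),

$$F'_{p,q}(v)=\chi_c+O\big((|p-q^*|+|q-q^*|+|v-q^*|)^\alpha\big).\tag{11}$$

Integrate this from $v$ to $\sqrt{pq}=\frac12(p+q)+O((p-q)^2)$. Since $\phi$ is Lipschitz,
$$F_{p,q}(\sqrt{pq})=\tfrac12(F_p(p)+F_q(q))+O((p-q)^2).$$
This proves (10). Expanding $g$ on the diagonal gives the formula for $J$. The spectral claims hold because $\mathcal D$ is a projection that fixes $\mathbf 1$ and annihilates $\mathcal E$, and $\mathcal A$ acts as $\rho$ on the quotient. ∎

### A.2 A global Lyapunov function

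Write $\tau_\ell=t_\ell/q_\ell$ and $E_\ell=\Sigma_\ell-\Sigma^*$.

**Lemma A.3.** *Under Assumption 3.1, the variances $\Sigma_\ell(x,x)$, $\ell\ge1$, lie in $[\sigma_b^2,q^*+O(r^\ell)]$, and $\epsilon_\ell=O(r^\ell)$. Furthermore,*

$$\tau_{\ell+1}\le\big(1+C(\chi_c-1)_+\big)\tau_\ell-c\tau_\ell^{1+\alpha}+O(r^\ell),\qquad \limsup\|E_\ell\|\le C\limsup t_\ell .\tag{12}$$

*The constants $c,C$ in (12) are independent of the input and locally uniform in $(\sigma,\sigma_b)$.*

*Proof.* The diagonal evolves by

$$\Sigma_{\ell+1}(x,x)=\rho g(\Sigma_\ell(x,x))+\beta_\ell,\qquad\beta_\ell=(1-\rho)\Big(\sigma_b^2+\sum_{k\in S}V_\ell[k]\Big).\tag{13}$$

By (5), the largest variance at layer $\ell+1$ is at most $g$ of the largest variance at layer $\ell$. Monotonicity and (A2) give $|g(q)-q^*|\le r|q-q^*|$ on compact intervals. This proves the first claim.

All positions follow the same scalar map $q\mapsto\rho g(q)+\beta_\ell$. By (A3), on a neighborhood of $[\sigma_b^2,q^*]$ these maps are uniform contractions, either in $q$ or in $\log q$. Hence $\epsilon_\ell=O(r^\ell)$.

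Put $q=q_\ell$ and $u_\ell(x,y)=q(1-\operatorname{Corr}(H_x,H_y))\in[0,2q]$. Rescale each $H_x$ to variance $q$ and use (7). This gives

$$u_\ell=q\mathbf 1-\Sigma_\ell+O(\epsilon_\ell),\quad V_\ell=F_q(q-u_\ell)+O(\epsilon_\ell),\quad \dot V_\ell=F'_q(q-u_\ell)+O(\epsilon_\ell^\alpha).\tag{14}$$

By (9), Jensen's inequality and (5),

$$s_{\ell+1}(0)\ge g(q)-\chi(q)t_\ell+ct_\ell^{1+\alpha}-O(\epsilon_\ell),\qquad q_{\ell+1}\le g(q)+O(\epsilon_\ell).$$

Since $\tau_{\ell+1}=1-s_{\ell+1}(0)/q_{\ell+1}$, we obtain

$$\tau_{\ell+1}\le\frac{q\chi(q)}{g(q)}\tau_\ell-c\tau_\ell^{1+\alpha}+O(\epsilon_\ell).\tag{15}$$

To bound the coefficient we use the classical ground-state substitution. Because $\phi(0)=0$, the function $\phi^2/h$ is Lipschitz, and $(\phi'-\phi/h)^2=\phi'^2-(\phi^2/h)'$. Gaussian integration by parts yields

$$q\chi(q)-g(q)+\sigma_b^2=\sigma^2\sqrt{\frac q{2\pi}}\int\Big(\phi'(h)-\frac{\phi(h)}h\Big)^2e^{-h^2/2q}\,dh.\tag{16}$$

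The right side increases with $q$. Therefore $q\chi(q)-g(q)\le q^*(\chi_c-1)$ for $q\le q^*$. Together with $q_\ell\le q^*+O(r^\ell)$ and (15), this proves the first part of (12).

Since $u_\ell\ge0$ and the grid is finite, $\Sigma_\ell=q_\ell\mathbf 1+O(t_\ell+\epsilon_\ell)$. Hence
$$|q_{\ell+1}-q^*|\le r|q_\ell-q^*|+C(t_\ell+\epsilon_\ell),$$
which proves the second part. Uniformity holds because every orbit eventually has its variances in $[\sigma_b^2,2q^*]$. ∎

Decrease $c$ so that $\tau-c\tau^{1+\alpha}$ is increasing on $[0,1]$. If $\chi_c\le1$ and $\ell_0$ is large, then $(\ell_0/\ell)^{1/\alpha}$ is a supersolution of (12) for $\ell\ge\ell_0$. Thus

$$\chi_c\le1\quad\Longrightarrow\quad t_\ell=O(\ell^{-1/\alpha}),\qquad E_\ell\to0.\tag{17}$$

**The He case.** Here
$$V_\ell[0]\ge\sigma^2\langle\mathbb E\phi(H_x)\rangle^2\ge c\max_x\Sigma_\ell(x,x).$$
By (13), the ratio $\epsilon_\ell/\max_x\Sigma_\ell(x,x)$ therefore contracts geometrically. By homogeneity, (15) applies to $\Sigma_\ell/q_\ell$ and gives $\tau_\ell=O(\ell^{-2})$.

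Also $q_\ell\ge q_{\ell+1}\ge V_\ell[0]\ge q_\ell(1-\sigma^2\tau_\ell)$, and every $q_\ell$ is positive. So $q_\ell$ has a positive limit.

In this case we define $E_\ell=\Sigma_\ell-q_\ell\mathbf 1$. Then (14), (17) and $\epsilon_\ell=O(r^\ell)$ hold, and Lemma A.2 applies uniformly around each fixed point $q_\ell\mathbf 1$. In the recursion for $E_\ell$, the map $J$ is followed by subtraction of the mean diagonal. This replaces the eigenvalue on $\mathbf 1$ by $0$ and changes no other eigenvalue.

### A.3 Lower bounds on individual modes

For a kernel $B$, let $F_j'(B)$ be the kernel with entries $F'_{p,q}(B(x,y))$, where $p=\Sigma_j(x,x)$ and $q=\Sigma_j(y,y)$.

**Lemma A.4.** *Fix $\ell\ge1$ and $k\in S_*$. Define*

$$U_\ell=(1-\rho)s_\ell(k)\mathbf 1,\qquad U_{j+1}=\mathcal A_0(\Gamma_jU_j),\qquad\Gamma_j=F_j'(\Sigma_j-P_kU_j).$$

*For all $j\ge\ell$ we have $U_j\succeq0$ and $P_kU_j\preceq\Sigma_j$. In particular, $s_j(k)\ge\frac12U_j[0]$.*

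*Proof.* The claim holds at $j=\ell$ because $\Sigma_\ell\succeq(1-\rho)\Pi V_{\ell-1}$.

If $0\preceq Y\preceq\Sigma$, the binomial theorem gives $\Sigma^n\succeq n(\Sigma-Y)^{n-1}Y$. Multiply by the rank-one kernels $f_n(p)f_n(q)$ and sum over $n$. Under the induction hypothesis this gives $V_j\succeq P_kB$, where $B=\Gamma_jU_j\succeq0$. Hence
$$V_j[k]\ge\tfrac12(B[0]+B[2k]).$$
Whether or not $k=-k$, it follows that $\Pi V_j\succeq B[0]P_k$. Thus $\Sigma_{j+1}\succeq P_k\cdot\mathcal A_0B$, which completes the induction. The last assertion follows from $(P_kU_j)[k]\ge\frac12U_j[0]$. ∎

Since $\Gamma_\ell[0]\ge\langle f_1(\Sigma_\ell(x,x))\rangle^2\ge c$, the lemma gives

$$s_{\ell+1}(k)\ge cs_\ell(k).\tag{18}$$

Now suppose $E_j\to0$, and start the lemma at a large time $\ell_0$. As long as $U_j$ has nonnegative entries, they are at most $CU_j[0]\le C\|E_j\|$. Then (11) gives $\Gamma_j\ge\chi_c-C\|E_j\|^\alpha>0$ entrywise. Since $\mathcal A_0$ averages entries, nonnegativity persists and $\min U_{j+1}\ge\min\Gamma_j\cdot\min U_j$. So if $s_1(k)>0$,

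$$s_\ell(k)\ge c\prod_{j=\ell_0}^{\ell-1}\big(\chi_c-C\|E_j\|^\alpha\big).\tag{19}$$

### A.4 The ordered phase and the edge

*Proof of (i).* By Lemma A.2, $\Lambda<1$ is a semisimple eigenvalue of $J$, and all other eigenvalues are smaller in modulus. With (17), this gives $\|E_\ell\|=O((\Lambda+\delta)^\ell)$ for every $\delta>0$. Hence $E_{\ell+1}=JE_\ell+O((r\Lambda)^\ell)$. By variation of constants, $\Lambda^{-\ell}E_\ell$ converges geometrically to an element of $\ker(J-\Lambda)$. This is (2).

By (13), $\epsilon_{\ell+1}\le(\rho\chi_q+o(1))\epsilon_\ell$. If $\rho\chi_q<\sqrt{\chi_c}$, then $\epsilon_\ell^2=O((r\chi_c)^\ell)$. The kernel $\mathcal D\Sigma_\ell-\Sigma_\ell$ has nonnegative entries with mean $t_\ell$, and $(\mathcal DU)[k]=0$ for $k\neq0$. Thus (10) gives, for $k\in S_*$,

$$t_{\ell+1}\le(\chi_c+Cr^\ell)t_\ell+C(r\chi_c)^\ell,\qquad s_{\ell+1}(k)=\chi_cs_\ell(k)+O\big(r^\ell t_\ell+(r\chi_c)^\ell\big).$$

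So $t_\ell=O(\chi_c^\ell)$, and $\chi_c^{-\ell}s_\ell(k)$ converges geometrically. By (19), the limit is positive if $s_1(k)>0$. These limits can serve as the $A_k$ in (2): they agree with them when $\chi_c\ge\chi_q$, and otherwise that term is absorbed by the error.

It remains to check the extra condition for $\rho\le1/2$. Let $f(z)=\phi(\sqrt{q^*}z)$. By (16), $\mathbb Ef^2\le\mathbb Ef'^2$, so
$$\mathbb E(zf-f')^2=\mathbb Ef^2+\mathbb Ef'^2\le2\,\mathbb Ef'^2.$$
Hence $\chi_q/\chi_c=\mathbb E[zff']/\mathbb Ef'^2\le1+\sqrt2$. Therefore $\rho^2\chi_q^2\le\chi_q/4<\chi_c$. ∎

*Proof of (ii).* We use a cone argument from center manifold theory. The space $\mathcal E$ has a complement, invariant under the linear part of the recursion, on which the spectral radius is less than $1$. Let $m_\ell$ and $w_\ell$ be the norms of the components of $E_\ell$ in $\mathcal E$ and in this complement, with an adapted norm on the latter. Then

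$$|m_{\ell+1}-\chi_cm_\ell|\le C(m_\ell+w_\ell)^{1+\alpha},\qquad w_{\ell+1}\le rw_\ell+C(m_\ell+w_\ell)^{1+\alpha}.\tag{20}$$

Moreover,

$$E_\ell=\sum_{k\in S_*}s_\ell(k)(P_k-\mathbf 1)+O(w_\ell),\qquad T_\ell\ge cm_\ell-Cw_\ell.\tag{21}$$

While $E_\ell$ is small, the cone $\{w\le m\}$ is invariant, and outside it $w_\ell$ contracts geometrically. By (19), $E_\ell$ does not decay geometrically. So the orbit eventually stays in the cone.

There $m_\ell>0$ and $m_{\ell+1}=m_\ell+O(m_\ell^{1+\alpha})$. Hence $m_{\ell+1}^{-\alpha}\le m_\ell^{-\alpha}+C$, and $m_\ell\ge c\ell^{-1/\alpha}$. Since $m_{\ell+1}/m_\ell\to1$, (20) also gives $w_\ell=O(m_\ell^{1+\alpha})$.

By (17) and (21), the quantities $m_\ell$, $T_\ell$ and $t_\ell$ are all of order $\ell^{-1/\alpha}$. The remaining claims follow from (21) and its diagonal. ∎

### A.5 The chaotic phase

Along the orbit starting from $\Sigma$, define the order-preserving linear maps $\mathcal T_jY=\mathcal A(\dot V_jY)$. Put

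$$\kappa_n(\Sigma)=(1-\rho)(\mathcal T_{n-1}\cdots\mathcal T_0\mathbf 1)[0].$$

Let $\mathcal K$ be the compact set of kernels $\Sigma\succeq\sigma_b^2\mathbf 1$ whose diagonal is constant and at most $q^*$. It is invariant under $\mathcal C$, and by Lemma A.3 every orbit approaches it.

**Lemma A.5.** *Let $\chi_c>1$. The choice $S=\{0\}$ is allowed here. For every $B$, there are $n_0$ and a neighborhood of $\mathcal K$ on which $\max_{1\le n\le n_0}\kappa_n>B$.*

*Proof.* By continuity and compactness, it suffices to prove $\kappa_n(\Sigma_0)\to\infty$ for each $\Sigma_0\in\mathcal K$. Define

$$\xi_0=\sigma_b^2/2,\qquad\xi_{n+1}=\sigma_b^2+F_{q_n}(\xi_n),\qquad Y_n=\Sigma_n-\xi_n\mathbf 1,\qquad y_n=Y_n[0].$$

Suppose $Y_n\succeq0$ and $y_n>0$, as is true for $n=0$. Then $\xi_n<q_n$ and $|Y_n|\le q_n-\xi_n$ entrywise. Re-expanding $F_{q_n}$ at $\xi_n$ gives

$$Y_{n+1}=\mathcal A\sum_{j\ge1}b_jY_n^j,\qquad\dot V_n=\sum_{j\ge1}jb_jY_n^{j-1},\qquad b_j=F_{q_n}^{(j)}(\xi_n)/j!>0 .\tag{22}$$

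So the supposition holds for all $n$.

We have $c\le b_1\le C$ and $b_2\ge c$, uniformly in $n$. Indeed $\xi_n\ge\sigma_b^2/2$, and $q\mapsto F_q^{(j)}(\sigma_b^2/2)$ is positive and lower semicontinuous on $[\sigma_b^2,q^*]$.

*Step 1: $\inf y_n>0$.* By (22),
$$y_{n+1}\ge b_1y_n+b_2\langle Y_n^2\rangle\ge b_1y_n+c(q_n-\xi_n)^2 .$$
If $y_{n+1}\le\delta$, then $Y_n=O(\sqrt\delta)$ and $q_{n+1}=g(q_n)+O(\sqrt\delta)$.

Choose $\delta$ small and $n_1$ large. After $n_1$ consecutive such steps, $q_n$ and $\xi_n$ are so close to $q^*$ that $b_1=F'_{q_n}(\xi_n)\ge1$. So within any run of indices with $y_n\le\delta$, the sequence can decrease only during the first $n_1$ steps. Every step retains at least a fraction $c$. This proves the claim.

*Step 2: strict expansion.* By Step 1 and (5), $Y_n\succeq c\mathbf 1$, and hence $Y_n^2\succeq cY_n$. For some fixed $\eta>0$,

$$\dot V_nY_n=\sum_{j\ge1}jb_jY_n^j\succeq\Big(b_1+\frac{cb_2}2\Big)Y_n+\frac32\sum_{j\ge2}b_jY_n^j\succeq(1+\eta)\sum_{j\ge1}b_jY_n^j .$$

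Thus $\mathcal T_nY_n\succeq(1+\eta)Y_{n+1}$.

*Step 3: comparison with $\mathbf 1$.* All $b_j$ are positive, so the null space of $\dot V_0$ lies in that of every $Y_0^j$. Hence $\dot V_0\succeq c\sum_{j\ge1}b_jY_0^j$ for some $c>0$ depending on $\Sigma_0$. It follows that $\mathcal T_0\mathbf 1\succeq cY_1$. By Step 2, $\kappa_n(\Sigma_0)\ge c(1+\eta)^ny_n\to\infty$. ∎

*Proof of (iii).* Let $\mathcal C^0$ and $\kappa_n^0$ correspond to $S=\{0\}$. Apply Lemma A.5 to them with $B=5$. For every large $\ell$, there is $1\le n\le n_0$ with $\kappa_n^0(\Sigma_\ell)>5$.

Suppose $T_\ell,\dots,T_{\ell+n_0}\le\delta$. On this window,
$$\mathcal C(\Sigma_j)-\mathcal C^0(\Sigma_j)=(1-\rho)\sum_{k\in S_*}s_{j+1}(k)P_k=O(\delta).$$
The kernels $U_j$ of Lemma A.4 are also $O(\delta)$. By uniform continuity, as $\delta\to0$ the kernels $\Gamma_j$ approach the kernels $\dot V$ along the $\mathcal C^0$-orbit of $\Sigma_\ell$. So for a small fixed $\delta$ and all $k\in S_*$,
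$$s_{\ell+n}(k)\ge\tfrac12\big(\kappa_n^0(\Sigma_\ell)-1\big)s_\ell(k)\ge2s_\ell(k).$$

If instead some $T_j$ in the window exceeds $\delta$, then by (18) one of $T_{\ell+1},\dots,T_{\ell+n_0}$ is at least $c\delta$.

In both cases $T_{\ell+n}\ge\min(2T_\ell,c\delta)$ for some $1\le n\le n_0$. With (18), this yields $\liminf T_\ell\ge c^{n_0+1}\delta$. These constants do not depend on the input, since the variances eventually lie in $[\sigma_b^2,2q^*]$.

For (4), let $\eta=\chi_c-1$ be small. Lemma A.3 gives $\limsup(t_\ell+\|E_\ell\|)\le C\eta^{1/\alpha}$. The invariant splitting depends continuously on the parameters, so (20) and (21) hold with uniform constants. Since $E_\ell\not\to0$, the orbit enters the cone $\{w\le m\}$. There
$$m_{\ell+1}\ge m_\ell(1+\eta-Cm_\ell^\alpha),$$
so $\liminf m_\ell\ge c\eta^{1/\alpha}$. By (20), $\limsup w_\ell\le C\eta^{1+1/\alpha}$. Now (21) gives the lower bound. ∎

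## B Proof of Theorem 3.3

**Lower bounds.** The backward recursion in (1) is adjoint to $\mathcal T_\ell$. By (5),
$$\mathcal T_{\ell+n-1}\cdots\mathcal T_\ell\mathbf 1\succeq\kappa_n(\Sigma_\ell)\mathbf 1.$$
Consequently,

$$\gamma_{\ell,L}\ge G_\ell[0]\ge\kappa_{L-\ell}(\Sigma_\ell)\,G[0],\qquad\kappa_{n+n'}(\Sigma_\ell)\ge\kappa_n(\Sigma_\ell)\,\kappa_{n'}(\Sigma_{\ell+n}).$$

Also $\kappa_1(\Sigma_\ell)=(1-\rho)\dot V_\ell[0]\ge c$. So a bounded number of layers changes only the constants.

If $\chi_c>1$, Lemma A.5 gives, for each large $\ell$, some $1\le n\le n_0$ with $\kappa_n(\Sigma_\ell)\ge2$. Concatenating these blocks proves (iii).

If $\chi_c\le1$, then $\dot V_j$ has positive entries for large $j$. Replacing $\mathcal A$ by $\mathcal A_0$, as (5) permits, and using (10), we get for large $\ell$
$$\kappa_{L-\ell}(\Sigma_\ell)\ge(1-\rho)\prod_{j=\ell}^{L-1}\big(\chi_c-C\|E_j\|^\alpha\big).$$
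The term $\|E_j\|^\alpha$ is $O(r^j)$ in case (i) and $O(1/j)$ in case (ii). Both lower bounds follow.

**Upper bounds.** We have $\gamma_{\ell,L}\le C\|G_\ell\|$ and $\|G_j\|\le\max|\dot V_j|\,\|G_{j+1}\|$. With (10), this proves (i).

In case (ii), choose $k\in S_*$, depending on $j$, with $s_j(k)\ge cj^{-1/\alpha}$. By (3) and (14),
$$u_j\ge s_j(k)(\mathbf 1-P_k)-Cj^{-1-1/\alpha}$$
entrywise. Use (8), (14) and the inequality $v^\alpha\ge v/2$ on $[0,2]$. For large $j$ they give, entrywise,

$$\dot V_j^2\le1+Cj^{-1-\alpha}-\frac cj(\mathbf 1-P_k).\tag{23}$$

The error term is summable, so $\gamma_{\ell,L}\le C$.

Now assume the coset condition, and consider the nonnegative quadratic form
$$Q_k(U)=\|U\|^2-\|\mathcal AU\|^2+\big\langle(\mathbf 1-P_k)(\mathcal AU)^2\big\rangle .$$

Suppose $Q_k(U)=0$. Since $\rho<1$, we have $U=\Pi U$, so $U(x,y)=f(x-y)$ with $\hat f$ supported in $S$. Moreover, $f$ vanishes wherever $e_k\ne1$. Thus $e_kf=f$, and the support of $\hat f$ is a union of cosets of $\mathbb Zk$. Hence $f=0$.

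So $Q_k(U)\ge c\|U\|^2$ for all $k\in S_*$. For large $j$, (23) now gives
$$\|G_j\|^2\le(1+Cj^{-1-\alpha})\|G_{j+1}\|^2-\frac cjQ_k(G_{j+1})\le\Big(1-\frac{c'}j\Big)\|G_{j+1}\|^2 .$$
Multiplying over $j$ completes the proof. ∎

## C Proof of Theorem 3.4

Given the spectrum $s$, the channels are
$$H_i=\sum_{k\in S}\sqrt{s(k)}\,\zeta_{k,i}e_k .$$
Here $\zeta_{0,i}$ is a real standard Gaussian, $\zeta_{-k,i}=\bar\zeta_{k,i}$, and $|\zeta_{k,i}|^2\sim\mathrm{Exp}(1)$ for $k\in S_*$. So $s_\ell$ is a Markov chain driven by independent noise, and we restart its time index at $0$. Put $y=t$ in case (a) and $y=t/q$ in case (b). A prime on $s,t,q,y$ denotes the next layer.

In case (a), $t\le\sigma^2$ and $s(0)\in[\sigma_b^2,\sigma_b^2+\sigma^2]$. Gaussian laws with variances in this interval have a common nonzero minorant. So the scalar chain in the theorem satisfies Doeblin's condition. It has a unique stationary law and converges to it geometrically, uniformly in the starting point.

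**Step 1: increments.** Let $B_i=H_i-\langle H_i\rangle$, and let $\mu$ be the infimum of $\phi'$ on $[-\|H_1\|_\infty,\|H_1\|_\infty]$. Then
$$\langle\phi(H_1)B_1\rangle=\big\langle(\phi(H_1)-\phi(\langle H_1\rangle))B_1\big\rangle\ge\mu\langle B_1^2\rangle .$$
The spectrum of $B_1$ lies in $S_*$. By Cauchy–Schwarz and the Lipschitz bound on $\phi$,

$$\frac{\sigma^2}D\mu^2\min_{k\in S_*}|\zeta_{k,1}|^2\le\frac{t'}t\le\sigma^2\max_{k\in S_*,\,i}|\zeta_{k,i}|^2.\tag{24}$$

In case (a), $\mu\ge e^{-2\|H_1\|_\infty}\ge\exp(-C\sum_k|\zeta_{k,1}|)$. In case (b), $\mu\ge a$, and the same argument with $H_1$ in place of $B_1$ bounds $q'/q$. In both cases $|\log(y'/y)|\le\Omega$, where $\Omega$ depends only on the current noise and has a finite exponential moment.

**Step 2: drift near $y=0$.** Fix $n$. Take initial states with $t\to0$, $s(0)\to p_0$ and $s(k)/t\to\omega_k$ for $k\in S_*$. In case (b), normalize $p_0=1$ by homogeneity. For almost every noise, first-order expansion of $\phi$ gives

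$$\frac{t_n}{t_0}\to\sum_{k\in S_*}\omega_k\prod_{j<n}X_{k,j},\qquad X_{k,j}=\frac{\sigma^2}D\sum_i\phi'\big(\sqrt{p_j}\,\zeta^{(j)}_{0,i}\big)^2\big|\zeta^{(j)}_{k,i}\big|^2,$$

where $p_j$ is the scalar chain on $\{t=0\}$. In case (b), also $q_n/q_0\to\prod_{j<n}X_{0,j}$.

Set $\lambda=\lambda_D$ in case (a), and $\lambda=\mathbb E\log(X_{k,0}/X_{0,0})$ in case (b). For each $k\in S_*$, the logarithm of the corresponding product is $n\lambda+O(\sqrt n)$ in $L^2$, uniformly in $p_0$. This follows from geometric mixing in case (a). In case (b), the factors $X_{k,j}/X_{0,j}$ are independent and identically distributed.

The logarithm of a convex combination lies between the smallest and largest of these finitely many logarithms. Step 1 permits dominated convergence. By compactness of the set of $(p_0,\omega)$, for every $\varepsilon>0$ there are $n$ and $\delta$ such that

$$\big|\mathbb E\log(y_n/y_0)-n\lambda\big|\le n\varepsilon\qquad\text{whenever }0<y_0\le\delta.\tag{25}$$

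In case (b), $\lambda>0$. Indeed, the weights $w_i=\phi'(z_i)^2$ depend only on the signs of the $z_i$, so they are independent of the $|z_i|$. Also $\eta_i$ is distributed as the mean of two independent copies of $z_i^2$. Strict concavity of the logarithm gives
$$\mathbb E\log\sum_iw_i\eta_i>\mathbb E\log\sum_iw_iz_i^2 .$$

**Step 3: global conclusions.** Take $\varepsilon<|\lambda|$. By Step 1, for small $\theta>0$,
$$\mathbb E(y_n/y_0)^{\pm\theta}\le1\pm\theta\,\mathbb E\log(y_n/y_0)+C_n\theta^2 .$$

If $\lambda>0$, this bound and (25) give $\mathbb Ey_n^{-\theta}\le ry_0^{-\theta}+C$ for all states with $y_0>0$. Iterate, and use Step 1 for intermediate layers. This proves (b) and the positive case of (a).

If $\lambda<0$, then $\mathbb Ey_n^\theta\le ry_0^\theta$ for $y_0\le\delta$. So $r^{-j}y_{jn}^\theta$, stopped when $y_{jn}>\delta$, is a nonnegative supermartingale. Starting from $y_0\le2^{-1/\theta}\delta$, we therefore have $y_{jn}\to0$ with probability at least $1/2$.

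By (24), this starting region is reached at time $n$ from every state with probability at least $c$. So $y_{jn}\to0$ has probability at least $c/2$ from every state. By Lévy's zero–one law, it has probability one.

Hence (25) eventually applies to every block of $n$ layers. The strong law for martingale differences, together with Step 1, gives $\limsup|\ell^{-1}\log y_\ell-\lambda|\le\varepsilon$ almost surely. Let $\varepsilon\to0$.

**Step 4: large width.** One step of the scalar chain has conditional mean $g(q)$ and conditional variance $O(1/D)$. Under $\pi_D$, stationarity and $|g(q)-q^*|\le r|q-q^*|$ give $\mathbb E(q-q^*)^2=O(1/D)$. Taylor expansion of $g$ then gives $(1-\chi_q)\mathbb E(q-q^*)=O(1/D)$. Therefore
$$\mathbb E\log\chi(q)=\log\chi_c+O(1/D).$$

Given $q$, let $X$ be the average of the independent mean-one variables $v_i=\sigma^2\phi'(\sqrt qz_i)^2\eta_i/\chi(q)$. Uniformly in $q$, we have $\mathbb E(X-1)^4=O(D^{-2})$. For $D\ge3$, the arithmetic–geometric mean inequality gives
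$$\mathbb EX^{-2}\le(\mathbb Ev_1^{-2/D})^D\le(\mathbb Ev_1^{-2/3})^3\le C.$$
Since $0\le X-1-\log X\le(X-1)^2/X$, Cauchy–Schwarz gives $\mathbb E\log X=O(1/D)$. Hence $\lambda_D=\log\chi_c+O(1/D)$. ∎
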